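\documentclass{article}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\db}{\mathcal{D}}
\newcommand{\rs}{\mathcal{R}}
\newcommand{\ch}{\mathcal{C}}
\newcommand{\inst}{\mathcal{I}}
\newcommand{\kk}{\mathcal{K}}
\newcommand{\fin}{\models_{\mathrm{fin}}}
\newcommand{\pr}[1]{\mathtt{#1}}
\newcommand{\dn}[1]{\xrightarrow{#1}}
\newcommand{\sub}[1]{\langle #1\rangle}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1}}

\title{What Goes Down Must Come Around:\\
Finite Entailment of Navigational Queries under Sticky Rules with Single-Column Joins}
\author{Claude}
\date{Autonomous unpublished manuscript}

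\begin{document}
\maketitle

\begin{abstract}
Navigational queries can tell the finite models of existential rules from the infinite ones: giving every element a successor forces a cycle only in the former. We study entailment of such queries over finite models for sticky rules, whose universal models may contain grids.
We show that finite entailment of unions of conjunctive two-way regular path queries, even with nested tests, is decidable and \textsc{NL}-complete in data complexity for sticky rulesets with single-column joins. For joinless rulesets, paths may also traverse predicates of any arity, and the problem is \textsc{PSpace}-complete without nesting and \textsc{ExpTime}-complete with it.
The proof rests on a Ramsey-type theorem about trees, which reduces the effect of finiteness to a single operation: reversing one idempotent segment of a path.
On the negative side, finite entailment under sticky rules is undecidable once we admit higher-arity paths, or two-column joins together with nesting. The case of queries without nesting under arbitrary sticky rulesets is left open.
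\end{abstract}

\section{Introduction}

\emph{Existential rules} serve both as an ontology language and as a language of database constraints (Baget et al.\ 2011). In either role, the basic task is to decide whether a query holds in all models of a database and a ruleset. Since databases are finite, it is natural to admit finite models only, which leads to \emph{finite entailment}. The chase, which settles the unrestricted problem, is in general infinite and so does not settle this one.

For \emph{conjunctive queries} (CQs), the two problems often coincide. This property, called \emph{finite controllability}, holds for inclusion dependencies (Rosati 2011), guarded rules (B\'ar\'any, Gottlob, and Otto 2014), and sticky rules (Gogacz and Marcinkowski 2017). The last result goes through \emph{joinless} rules, which extend inclusion dependencies by Cartesian products.

For \emph{regular path queries} (RPQs) and their conjunctive two-way extension (C2RPQs), unrestricted entailment is decidable under linear and guarded rules (Baget et al.\ 2026) and under finite-cliquewidth sets (Feller et al.\ 2023). Ostropolski-Nalewaja and Rudolph (2024) turned to first-order rewritable rulesets. They proved RPQ entailment undecidable there in general, but decidable for sticky rules. Their algorithm searches for finite countermodels, and it excludes conjunctions of paths as well as atoms $A(x,x)$. For such queries, finite entailment is a different problem.

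\begin{example}\label{ex}
Consider the database $\{\pr{N}(a)\}$ and the joinless rule
\[\pr{N}(x)\wedge\pr{N}(y)\to\exists z.\ \pr{N}(z)\wedge\pr{L}(z,x)\wedge\pr{R}(z,y).\]
The chase has no directed cycle, while every finite model has an $\pr{L}$-cycle. Odd $\pr{L}$-cycles can be avoided: take the domain $\{0,1\}$ and $z=1-x$. Odd cycles over $\pr{L}$ and $\pr{R}$ together cannot. Indeed, every model contains $t_0,t_1,\dots$ such that $t_{i+1}$ reaches $t_i$ both in one step and in two, and in a finite model some $t_i$ repeats.
\end{example}

Figueira, Figueira, and Pin Baque (2020) classified which classes of conjunctive path queries are finitely controllable under guarded-negation ontologies. Beyond finite controllability, there are decision procedures for one-way conjunctive path queries in $\mathcal{ALC}$ (Guti\'errez-Basulto et al.\ 2022) and for the unary negation fragment with transitivity (Danielski and Kiero\'nski 2019), whereas two-way RPQs are undecidable in $\mathcal{ALCOIF}$ (Rudolph 2016). The positive results concern logics with tree-like models. Cartesian products destroy this property. They build grids, and no width measure that makes monadic second-order logic decidable captures sticky rules (Feller et al.\ 2025).

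We prove the following.
\begin{itemize}
\item Under joinless rules, finite entailment of unions of C2RPQs is \textsc{PSpace}-complete. With nested tests it is \textsc{ExpTime}-complete. Both problems are \textsc{NL}-complete in data complexity, and paths may use predicates of any arity (Theorem~\ref{thm:joinless}).
\item For paths over unary and binary predicates, decidability and the \textsc{NL} bound extend to sticky rules with \emph{single-column joins}: no body atom repeats a variable, and no two body atoms share two variables (Theorem~\ref{thm:sticky}).
\item Neither restriction can be dropped from that statement (Theorem~\ref{thm:undec}). The proof for two-column joins uses nested tests, so it does not settle plain C2RPQs under arbitrary sticky rules.
\end{itemize}

The positive results place no restriction on the cycles of the query. They follow from Theorem~\ref{thm:core}, which characterizes the systems of path constraints that can be solved up to colour in every finite colouring of trees.

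\section{Preliminaries}

\para{Instances and rules.}
All predicates have positive arity. An \emph{instance} is a set of atoms over constants and nulls, and a \emph{database} is a finite instance without nulls. A \emph{rule} is a constant-free sentence $\forall\bar x\bar y.\,\alpha(\bar x,\bar y)\to\exists\bar z.\,\beta(\bar y,\bar z)$, whose \emph{body} $\alpha$ is a nonempty conjunction of atoms and whose \emph{head} $\beta$ is an atom. A conjunction in a head abbreviates a rule with a fresh head predicate followed by projections. A \emph{ruleset} is a finite set of rules. A \emph{model} of $\db,\rs$ is an instance that contains $\db$ and satisfies $\rs$. We write $\db,\rs\fin Q$ if every finite model satisfies $Q$.

\para{Queries.}
A \emph{path expression} is a nondeterministic finite automaton whose letters denote binary relations on the terms of an instance. It relates $s$ to $t$ if the composition of the letters of some accepted word does. A term \emph{passes the test} $A$ if $A$ relates it to some term. There are three kinds of letters, where $A,A_1,\dots,A_n$ are previously defined expressions:
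\begin{itemize}
\item $\pr{P}_{i,j}$ relates $t_i$ to $t_j$ for each atom $\pr{P}(t_1,\dots,t_n)$;
\item $\pr{P}_{i,j}[A_1,\dots,A_n]$ does so if each $t_k$ passes the test $A_k$;
\item $[A]$ relates each term that passes the test $A$ to itself.
\end{itemize}
A \emph{navigational query} is a finite disjunction of existentially closed conjunctions of atoms $A(x,y)$, where $x=y$ is allowed. It is \emph{flat} if it has no tests. It is \emph{binary} if, at all levels, it uses only letters $[A]$, letters $\pr{P}=\pr{P}_{1,1}$ for unary $\pr{P}$, and letters $\pr{P}=\pr{P}_{1,2}$ and $\pr{P}^-=\pr{P}_{2,1}$ for binary $\pr{P}$. Unions of C2RPQs are the flat binary queries. Navigational queries are preserved under homomorphisms. Constants and answer tuples can be encoded by fresh unary predicates in the database.

\para{Colourings.}
A \emph{colouring} of a set is a map into a finite set. It \emph{refines} another colouring if it determines it.

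\subsection{Sticky and Joinless Rulesets}

A \emph{join variable} of a rule occurs more than once in its body. A ruleset is \emph{joinless} if its rules have no join variables. We use stickiness (Cal\`i, Gottlob, and Pieris 2012) in the formulation of Ostropolski-Nalewaja and Rudolph (2024).

\begin{definition}
Let some positions of the predicates be \emph{marked}. A variable of a rule is \emph{sticky} if it is a join variable or occurs at a marked body position. A ruleset is \emph{sticky} if, for some marking, each sticky variable of each rule occurs at a marked position of its head. A ruleset has \emph{single-column joins} if no body atom repeats a variable and no two atoms of a body share more than one variable.
\end{definition}

Joinless rulesets are sticky and have single-column joins.

\section{Unavoidable Systems over Trees}

\para{Trees and profiles.}
Let $\Sigma$ be a finite many-sorted set of function symbols. A \emph{tree} is a ground term over $\Sigma$, and we assume that every sort contains a tree. We write $\sub{v}$ for the subtree at a node $v$. Paths lead downwards, and a path that goes from a node labelled $f$ to its $j$-th child reads the letter $(f,j)$. Fix a morphism $h$ from words over these letters to a finite monoid $M$. The \emph{profile} of a path is the image of the word it reads. We assume:
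\begin{itemize}
\item[(P)] Only empty paths have profile $1$. Nonempty paths with equal profiles begin in the same sort and end in the same sort.
\end{itemize}
We write $t\dn{m}s$ if a path of profile $m$ leads from the root of $t$ to a node $v$ with $\sub{v}=s$.

\para{Systems.}
A \emph{system} $\Gamma$ consists of a finite set $V$ of variables, each with a prescribed root symbol, and a nonempty set $E\subseteq V\times M\times V$ of \emph{edges} in which every variable occurs. A \emph{witness} for an edge $(y,m,x)$ is a pair of trees $t\dn{m}s$ with the roots prescribed for $y$ and $x$. A \emph{solution} assigns trees to the variables so that each edge is witnessed by the values of its two ends.

For a colouring $\chi$ of all trees, a \emph{$\chi$-solution} assigns colours to the variables so that each edge has a witness carrying the colours of its two ends. Different edges may thus use different trees for one variable. We call $\Gamma$ \emph{unavoidable} if it has a $\chi$-solution for every $\chi$. This is a relative of inevitability in finite semigroup theory (Ash 1991; Almeida and Costa 2018).

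\begin{definition}\label{def:relaxed}
Let $N=|V|+2|E|$. A tree $z$ is \emph{$e$-deep} if $e\neq1$ is idempotent and $z\dn{e}z_1\dn{e}\cdots\dn{e}z_N$ for some trees $z_i$. A \emph{relaxed solution} assigns trees with the prescribed roots to the variables so that, for each edge $(y,m,x)$ with values $t$ and $s$, either $t\dn{m}s$, or there are $c,e,d\in M$ and trees $z,u$ with
\[m=ced,\qquad t\dn{c}z\xleftarrow{\;e\;}u\dn{d}s,\qquad z\text{ is $e$-deep}.\]
In the second case the edge is \emph{reversed}.
\end{definition}

\begin{theorem}\label{thm:core}
A system is unavoidable if and only if it has a relaxed solution.
\end{theorem}

So a path may climb back along one idempotent segment, provided that enough such segments lie below it. This recalls cycle reversion for functional and inclusion dependencies (Cosmadakis, Kanellakis, and Vardi 1990), although here the query is modified and not the constraints.

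If some tree is $e$-deep, then by (P) and $N\geq2$ all paths of profile $e$ begin and end in one sort, the \emph{sort of $e$}. For every tree $r$ of that sort there is a tree $r'\dn{e}r$, obtained by plugging $r$ in at the end of such a path.

\subsection{Relaxed Solutions Suffice}

Fix a relaxed solution and a colouring $\chi$, which we may assume to determine root symbols. For every reversed edge fix $c,e,d,z,u$. Call these trees $z,u$ and the values of the variables \emph{named}. There are at most $N$ named trees. A node is named if its subtree is. The \emph{own part} of a named tree consists of its root and the nodes reachable from it without entering another named node. Each named tree is its own part with smaller named trees plugged in.

\para{Choosing sites.}
Consider a reversed edge and the path $z\dn{e}z_1\dn{e}\cdots\dn{e}z_N$. The subtrees along a path are distinct, so at most $N-1$ of its nodes after the first are named. Hence one of its $N$ segments has no named node after its first. Let $w$ be the end of this segment, and let $t$ be the subtree at the last named node above $w$. Then $w$ is a non-root node in the own part of $t$, which we call the \emph{site} of the edge. The path from the root of $t$ to $w$ ends with the segment, so its profile $p$ satisfies
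\begin{equation}\label{eq:absorb}
pe=p.
\end{equation}

\para{Saturating sites.}
We define a tree $\hat t$ for each named $t$, by induction on size. First replace each named tree $s$ plugged into the own part of $t$ by $\hat s$. Then process the sites in the own part bottom-up, taking sites at the same node in any order. At a site with idempotent $e$ and current subtree $r$, replace $r$ by a tree $r^*\dn{e}r$ for which
\[\mathit{Col}_e(r^*)=\{(d',\chi(s))\mid d'\in M,\ r^*\dn{ed'}s\}\]
is inclusion-maximal among all trees with a path of profile $e$ to $r$.

Root symbols of named trees are unchanged. By \eqref{eq:absorb}, no insertion changes the profile from the root of $t$ to a node that was already present. Cutting paths at named nodes, we obtain:
\begin{itemize}
\item if $t,s$ are named and $t\dn{m}s$, then $\hat t\dn{m}\hat s$;
\item for each reversed edge, $\hat z\dn{e}r^*$, where $r^*$ is the tree chosen at its site.
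\end{itemize}

\para{The $\chi$-solution.}
Give a variable with value $t$ the colour $\chi(\hat t)$. Edges that are not reversed are witnessed by the first item. Consider a reversed edge with values $t$ and $s$, and take any tree $u'\dn{e}\hat u$. Then
\[u'\dn{e}\hat u\dn{e}\hat z\dn{e}r^*\dn{e}r.\]
As $e$ is idempotent, $u'\dn{e}r$ and $\mathit{Col}_e(u')\supseteq\mathit{Col}_e(r^*)$. By maximality the two sets are equal. Since $u'\dn{ed}\hat s$, there is $s'$ with $r^*\dn{ed}s'$ and $\chi(s')=\chi(\hat s)$. Now $\hat t\dn{c}\hat z\dn{e}r^*\dn{ed}s'$ has profile $ced=m$, so $(\hat t,s')$ is the required witness. Thus $\Gamma$ is unavoidable.

\subsection{Guided Paths}

For the converse, we first show that a tree either reaches every target by a reversal, or reaches its targets by way of boundedly many distinguished subtrees.

\para{Types.}
Take a morphism $h'$ into a finite monoid that recognizes all the regular languages $h^{-1}(c)\,(h^{-1}(e))^N$ with $c,e\in M$. The \emph{type} of a tree consists of its root symbol and the set of $h'$-images of the words read from its root. There are finitely many types. Replacing a subtree by one of the same type preserves the type of the whole tree. The type of $t$ determines whether $t\dn{c}z$ for some $e$-deep $z$, and in particular whether $t$ is $e$-deep.

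Given functions $b_1,\dots,b_k$ from trees to trees, call a path ending in a node $w$ \emph{guided} if $\sub{w}\in\{b_1(\sub{v}),\dots,b_k(\sub{v})\}$ for each node $v$ on it. Suffixes of guided paths are guided.

\begin{lemma}\label{lem:guided}
There are functions $b_1,\dots,b_k$ such that, whenever $t\dn{m}s$, one of the following holds.
\begin{enumerate}
\item[(a)] $t\dn{m}s$ by a guided path.
\item[(b)] For some $e$ with $me=m$ and some $e$-deep $z$, we have $t\dn{m}z$ and $s\dn{e}z$ by guided paths.
\item[(c)] For some $c,e,d$ with $m=ced$, we have $t\dn{c}z$ for an $e$-deep $z$. Moreover, for every $e$-deep $z'$ and every $s'$ of the sort of $s$, some tree $u$ satisfies $u\dn{e}z'$ and $u\dn{d}s'$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Ramsey's theorem there is a number $R$ such that any $R$ nodes on a path include nodes $w_0,\dots,w_{N+2}$, listed downwards, for which all paths from $w_i$ to $w_j$ with $i<j$ have one profile $e$. Then $e\neq1$ is idempotent, and $\sub{w_0}$ and $\sub{w_2}$ are $e$-deep.

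For a tree $t$ and $a,m\in M$, let $\mathit{Live}(t,a,m)$ be the union of all paths from the root of $t$ whose profile $p$ satisfies $ap=m$. Call this union \emph{thin} if each of its branches contains fewer than $R$ nodes with two or more children in the union.

\emph{The non-thin case.}
Suppose that $t\dn{m}s$ and that $\mathit{Live}(t,1,m)$ is not thin. Choose $w_0,\dots,w_{N+2}$ and $e$ as above among the branching nodes of one branch, and let $c$ be the profile from the root to $w_0$. Some path of profile $m$ from the root leaves this branch at $w_1$. Let $w$ be its end and $d$ its profile from $w_1$, so that $m=ced$. By (P), $w$ has the sort of $s$. Neither of $w$ and $w_2$ is below the other. Hence, inside $\sub{w_1}$, we can replace $\sub{w_2}$ by $z'$ and $\sub{w}$ by $s'$. The result is the tree $u$ required in~(c).

\emph{Rails and anchors.}
A \emph{rail} of $t$ is a maximal path from the root in some thin $\mathit{Live}(t,a,m)$. The number of rails is bounded independently of $t$. If a node $v$ of such a rail has profile $p$ from the root, then $\mathit{Live}(\sub{v},ap,m)$ is the part of $\mathit{Live}(t,a,m)$ from $v$ downwards. So the suffix of the rail from $v$ is a rail of $\sub{v}$.

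A node of a rail is \emph{last} if no lower node of the rail has both the same profile from the root and a subtree of the same type. Each rail has at most $k_0$ last nodes, where $k_0$ is $|M|$ times the number of types.

Fix a rail and $a\in M$. Let $v$ be a node of the rail with profile $p$ from the root. The \emph{$a$-anchor} of $v$ is the lowest node $w$ below $v$ on the rail such that the profile $e$ from $v$ to $w$ satisfies $ape=ap$ and $\sub{w}$ is $e$-deep. If there is none, the $a$-anchor is $v$ itself. Since the lowest candidate is taken, we have:
\begin{itemize}
\item[($*$)] If $v$ is strictly above $v'$ and its $a$-anchor is at or below $v'$, then this anchor is a last node of the suffix rail of $\sub{v'}$.
\end{itemize}

We claim that there are fewer than $(k_0+1)R$ distinct $a$-anchors on the rail. For each of them choose one node that has this anchor, and consider the interval from that node to the anchor. By ($*$), no node lies in more than $k_0+1$ of these intervals. A greedy colouring therefore splits them into $k_0+1$ families of pairwise disjoint intervals. If the claim fails, one family has at least $R$ members. Choose $w_0,\dots,w_{N+2}$ and $e$ among their upper ends. The profile $p$ from the root to $w_1$ satisfies $pe=p$, and $\sub{w_2}$ is $e$-deep. So the $a$-anchor of $w_1$ is at or below $w_2$, contradicting disjointness.

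Let $b_1(t),\dots,b_k(t)$ list, with repetitions, $t$ itself and the subtrees at all last nodes and all $a$-anchors, over all rails of $t$ and all $a\in M$. We have shown that one $k$ suffices for all trees.

\emph{The thin case.}
Suppose that a path of profile $m$ leads from the root of $t$ to $v$ with $\sub{v}=s$, and that $\mathit{Live}(t,1,m)$ is thin. Extend the path to a rail, and let $w$ be the $1$-anchor of $v$. Consider a node $v'$ on the path to $w$. If $v'$ is at or above $v$, then $w$ is the $a$-anchor of $v$ on the suffix rail of $\sub{v'}$, where $a$ is the profile from the root to $v'$. Otherwise $w$ is last on that rail by ($*$). So the path to $w$ is guided. This gives (a) if $w=v$, and (b) with $z=\sub{w}$ if $w\neq v$.
\end{proof}

\subsection{Relaxed Solutions Exist}

We now use ultrafilters, a standard tool for partition regularity (Hindman and Strauss 2012). For an ultrafilter $\mu$ and a function $g$, the image $g(\mu)$ is the ultrafilter $\{X\mid g^{-1}(X)\in\mu\}$. A function with finite range is constant $\mu$-almost everywhere. In particular, an ultrafilter on trees has a type.

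For ultrafilters $\mu,\nu$ on trees, write $\mu\leadsto_m\nu$ if, for some $i$, we have $b_i(\mu)=\nu$ and $\mu$-almost every $t$ satisfies $t\dn{m}b_i(t)$ by a guided path. By (P), $\mu\leadsto_1\nu$ implies $\mu=\nu$.

\begin{lemma}\label{lem:untangle}
For every finite set $P$ of ultrafilters on trees there are trees $t_\mu$, for $\mu\in P$, such that $t_\mu$ has the type of $\mu$, and $\mu\leadsto_m\nu$ implies $t_\mu\dn{m}t_\nu$.
\end{lemma}

\begin{proof}
The union of the relations $\leadsto_m$ with $m\neq1$ is acyclic. Otherwise, composing the functions $b_i$ along a cycle gives $g$ and $\mu$ such that $g(\mu)=\mu$ and $g(t)$ is a proper subtree of $t$ almost everywhere. Let $\ell(t)$ be the number of consecutive applications of $g$, starting from $t$, that decrease the size. Almost everywhere, $\ell(t)$ and $\ell(g(t))$ differ in parity. This contradicts $g(\mu)=\mu$.

We may thus define $t_\mu$ assuming the statement for everything reachable from $\mu$. Consider the finitely many triples $o=(m,i,\nu)$ with $m\neq1$ and $\nu\in P$ that witness $\mu\leadsto_m\nu$. For almost every $t$, choose a guided path $\pi_o(t)$ for each of them. There is a set $X\in\mu$ on which $t$ has the type of $\mu$, each of these $b_i(t)$ has the type of its $\nu$, and the following data are constant:
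\begin{itemize}
\item which paths $\pi_o(t)$ are prefixes of which;
\item if $\pi_o(t)$ is a prefix of $\pi_{o'}(t)$, where $o'=(m',i',\nu')$, the profile $n$ of the remaining suffix and an index $j$ with $b_{i'}(t)=b_j(b_i(t))$.
\end{itemize}
The index $j$ exists because $\pi_{o'}(t)$ is guided. In the situation of the second item, $m'=mn$ and $b_j(\nu)=\nu'$. Moreover, each tree $s$ in $b_i(X)\in\nu$ has a guided path of profile $n$ to $b_j(s)$. Hence $\nu\leadsto_n\nu'$. In particular, equal paths have the same $\nu$.

Take any $t\in X$. For each prefix-minimal path $\pi_o(t)$, replace the subtree at its end by $t_\nu$, and call the result $t_\mu$. The type is preserved. Every $\pi_{o'}(t)$ has a minimal prefix $\pi_o(t)$, and the induction hypothesis gives $t_\mu\dn{m}t_\nu\dn{n}t_{\nu'}$.
\end{proof}

Suppose now that $\Gamma$ is unavoidable. View colourings as finite partitions, and take an ultrafilter $\mathcal U$ on them that contains, for each colouring, the set of its refinements. For every $\chi$, fix a $\chi$-solution and a witness of each edge in it.

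Each occurrence of a variable $x$ in an edge thereby gives a function from colourings to trees. All occurrences of $x$ yield the same image $\mu_x$ of $\mathcal U$. Indeed, for any set $X$ of trees, almost every $\chi$ determines membership in $X$, and then the trees used for $x$ are all inside $X$ or all outside it.

Apply Lemma~\ref{lem:guided} to the witnesses of an edge $(y,m,x)$. For almost all $\chi$ the same case holds, with the same monoid elements and the same indices $i$ for the ends of the guided paths.
\begin{itemize}
\item In case (a), $\mu_y\leadsto_m\mu_x$.
\item In case (b), let $\nu$ be the image of $\mathcal U$ under $\chi\mapsto z$. Then $\mu_y\leadsto_m\nu$ and $\mu_x\leadsto_e\nu$, and trees of the type of $\nu$ are $e$-deep.
\item In case (c), every tree of the type of $\mu_y$ has a path of profile $c$ to an $e$-deep tree.
\end{itemize}
Apply Lemma~\ref{lem:untangle} to all these ultrafilters, and assign $t_{\mu_x}$ to each variable $x$. The roots are as prescribed. In case (a) the edge is witnessed. In case (b) it is reversed, with $c=m$, $d=1$, $z=t_\nu$ and $u=t_{\mu_x}$. In case (c) it is reversed, with the tree $u$ supplied by Lemma~\ref{lem:guided}. This is a relaxed solution, and Theorem~\ref{thm:core} is proved.

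\section{Deciding Finite Entailment over Joinless Rulesets}

\begin{theorem}\label{thm:joinless}
Finite entailment of navigational queries under joinless rulesets is \textsc{ExpTime}-complete, and \textsc{PSpace}-complete for flat queries. Both problems are \textsc{NL}-complete in data complexity.
\end{theorem}

Throughout this section, $\db$ is a database, $\rs$ a joinless ruleset and $Q$ a navigational query. We translate finite models into colourings, translate $Q$ into systems, and then search for a relaxed solution.

\subsection{From Finite Models to Colourings}

Take the predicates as sorts. Let $\Sigma$ contain each fact of $\db$ as a constant, and each rule as a function symbol from its body predicates to its head predicate. Discard the sorts without trees and the symbols that mention them.

Every tree $t$ denotes an atom. A fact denotes itself. For $t=\rho(t_1,\dots,t_n)$, map the body of $\rho$ onto the atoms of $t_1,\dots,t_n$, which is possible since $\rho$ is joinless. Then $t$ denotes the resulting head, with a null $(t,z)$ for each existential variable $z$. We write $t[i]$ for the $i$-th term of this atom. The set $\ch$ of all these atoms is a model of $\db,\rs$. By induction on trees, it maps homomorphically into every model.

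For a colouring $\chi$ of the terms of $\ch$, a \emph{$\chi$-match} of a disjunct of $Q$ assigns colours to its variables so that each atom $A(x,y)$ holds in $\ch$ for some terms with the colours of $x$ and $y$.

A match for a refinement of $\chi$ yields a $\chi$-match. Taking common refinements gives a principle that we also use for systems:
\begin{itemize}
\item[($\dagger$)] If every colouring admits a match for one of finitely many alternatives, then one alternative has a match for every colouring.
\end{itemize}

The next proof adapts the merging of terms with equal regular types due to Ostropolski-Nalewaja and Rudolph (2024).

\begin{lemma}\label{lem:colour}
$\db,\rs\fin Q$ if and only if some disjunct of $Q$ has a $\chi$-match for every $\chi$.
\end{lemma}

\begin{proof}
A homomorphism from $\ch$ to a finite model is a colouring, and a match for this colouring is a match in the model. This proves the ``if'' direction.

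Otherwise, by ($\dagger$), some $\chi$ admits no match of any disjunct. Refine $\chi$ so that each constant has a colour of its own and colours determine which tests of $Q$ are passed. For a term $t$, let $\mathit{In}(t)$ contain $(\gamma,q,q')$ if some automaton in $Q$ can go from state $q$ at a term of colour $\gamma$ to state $q'$ at $t$. Merge the terms that agree on $\chi$ and $\mathit{In}$. The quotient is finite. It is a model, since a match of a joinless body lifts to $\ch$ atom by atom.

We show the following by induction on the nesting of tests. If an automaton goes from $q$ at the class of $s$ to $q'$ at the class of $t$, then $(\chi(s),q,q')\in\mathit{In}(t)$. For a test, this implies that if the class of $s$ passes it, then so does some term of colour $\chi(s)$, and hence $s$ itself. Given this for the inner tests, each step in the quotient is the image of a step in $\ch$. As $\mathit{In}$ is constant on classes, the claim follows by induction on the number of steps.

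So a match in the quotient would give a $\chi$-match, and the quotient is a finite countermodel.
\end{proof}

We pass from terms to trees. Choose a position $i_x$ for each variable $x$, and read an atom $A(x,y)$ as the relation $A(t[i_x],t'[i_y])$ between trees $t,t'$. A disjunct has a match for every colouring of terms exactly if, for some choice of positions, it has one for every colouring of trees. For ``if'', colour a tree by the colours of its terms. For ``only if'', fix a representation $t[i]$ of each term, colour the term by $i$ and the colour of $t$, and apply ($\dagger$).

\subsection{From Paths to Systems}

Let $A$ be a path expression. Assume for now that the sort of a tree $t$ determines which of the tests inside $A$ are passed by each $t[i]$.

\para{Walks.}
We simulate $A$ by a walk over trees. Its \emph{states} are pairs of a state of $A$ and a position. A \emph{move} changes one given state into another and is of one of four kinds:
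\begin{itemize}
\item $\mathit{stay}(f)$ remains at a tree with root $f$;
\item $\mathit{down}(f,j)$ goes from $f(t_1,\dots,t_n)$ to $t_j$;
\item $\mathit{up}(f,j)$ goes from $t_j$ to any tree $f(t_1,\dots,t_n)$;
\item $\mathit{jump}(f,f')$ goes from any tree with root $f$ to any tree with root $f'$.
\end{itemize}
Transitions of $A$ become stays. Further moves keep the state of $A$ and connect occurrences of one term. Ups and downs connect head and body positions that hold the same variable. Stays connect head positions that hold the same variable. Jumps connect positions of facts that hold the same constant.

Going down, every occurrence of a term is traced to a fact or to the tree that created it, so all its occurrences are connected. Hence $A(t[i],t'[i'])$ holds exactly if some walk leads from $t$, with an initial state and position $i$, to $t'$, with a final state and position $i'$.

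\para{Removing peaks.}
We saturate the moves as in pushdown reachability (Bouajjani, Esparza, and Maler 1997). Suppose that a move $\mathit{up}(f,j)$, some moves $\mathit{stay}(f)$ and a move $\mathit{down}(f,j')$ lead from state $p$ to state $p'$.
\begin{itemize}
\item If $j=j'$, add a stay from $p$ to $p'$ for every root symbol of the $j$-th argument sort.
\item If $j\neq j'$, add a jump from $p$ to $p'$ for all root symbols of the $j$-th and $j'$-th argument sorts.
\end{itemize}
Repeat this until nothing changes. The arguments of $f$ can be chosen independently and all sorts contain trees, so reachability is unaffected.

In a shortest walk, an up is now never followed by stays and then a down. Such a walk consists of \emph{valleys} separated by jumps. A valley is a sequence of downs and stays followed by a sequence of ups and stays, and may be empty.

The part of the walk from its first jump to its last can be performed between any two trees with the same root symbols as its ends. It is thus described by a relation $J$ on pairs of a symbol and a state. Computing $J$ is a reachability problem on such pairs, with one more bit for the phase of a valley. Indeed, any valley that is consistent with root symbols is realized by choosing a tree for its bottom and building both sides upwards.

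\para{Tests.}
We can now meet the assumption on sorts, proceeding from the innermost tests outwards. For a test $A$, let $F(t)$ be the set of states from which a walk starting at $t$ reaches a final state. After some stays, a shortest such walk either moves down, or ascends zero or more times and then ends or jumps. Whether the second option is available depends only on the root symbol and the state, and is again a reachability problem. So $F(f(t_1,\dots,t_n))$ is determined by $f$ and $F(t_1),\dots,F(t_n)$.

Add $F(t)$ to the sort of $t$, split the symbols according to their argument sorts, and discard empty sorts. The set of trees is the same up to renaming, and sorts now determine the test $A$.

\begin{lemma}\label{lem:systems}
One can compute $M$, $h$ and finitely many systems, each with at most four edges per atom of $Q$, such that $\db,\rs\fin Q$ if and only if one of them is unavoidable.
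\end{lemma}

\begin{proof}
Take the saturated moves for all atoms of $Q$, over disjoint sets of states. Let $h(f,j)=(\sigma,\tau,D,U)$. Here $\sigma$ is the result sort of $f$ and $\tau$ its $j$-th argument sort. The relation $D$ on states describes stays at $f$ followed by $\mathit{down}(f,j)$. The converse of $U$ describes $\mathit{up}(f,j)$ followed by stays at $f$. Let $M$ consist of all quadruples of this format, with
\[(\sigma,\tau,D,U)(\sigma',\tau',D',U')=(\sigma,\tau',DD',UU'),\]
and a new identity $1$, whose two relations are taken to be equality. Then (P) holds.

A valley from $t$ to $t'$ amounts to a tree $v$ with $t\dn{m}v$ and $t'\dn{m'}v$. The states it can connect are determined by $m$, $m'$ and the stays at the root symbol of $v$. An atom of $Q$ is therefore a finite disjunction of alternatives. Each is one valley, or two valleys whose inner ends have roots and states related by $J$. We obtain one system for each choice of a disjunct, positions, root symbols and alternatives, with fresh variables for the bottoms and the inner ends.

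If $\db,\rs\fin Q$, then one of these systems is unavoidable, by Lemma~\ref{lem:colour} and ($\dagger$).

For the converse, let $\chi$ be a colouring of trees that determines root symbols. Refine it by adding to the colour of $v$ the set $\{(\chi(t),m)\mid t\dn{m}v\}$. In a solution for the refined colouring, the two edges of a valley have witnesses $t\dn{m}v$ and $t'\dn{m'}v'$ with $v,v'$ of one refined colour. Then $t''\dn{m}v'$ for some $t''$ with $\chi(t'')=\chi(t)$. So each valley is realized between trees of the right $\chi$-colours. This is a $\chi$-match, and Lemma~\ref{lem:colour} applies.
\end{proof}

\subsection{The Algorithm}

Guess one of the systems of Lemma~\ref{lem:systems}, the edges to be reversed, and their factorizations $m=ced$ with $e\neq 1$ idempotent. Spell out Definition~\ref{def:relaxed} using fresh variables with guessed roots. By Theorem~\ref{thm:core}, it remains to test the resulting system, which has polynomially many edges, for an ordinary solution. Repeat the following steps, rejecting if one is impossible.
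\begin{enumerate}
\item Contract each edge of profile $1$, checking that the prescribed roots agree. Discard variables without edges. Accept if no edge is left.
\item Choose a variable $y$ without incoming edges, and let $f$ be its root. Create a variable $y_j$, with a guessed root of the right sort, for each argument of $f$. Replace each edge $(y,m,x)$ by some $(y_j,m',x)$ with $m=h(f,j)\,m'$.
\end{enumerate}
A solution after step 2 gives one before it, by setting $y=f(y_1,\dots,y_n)$. Conversely, fix a solution and witnessing paths. After step 1, a variable with a largest value has no incoming edge, and following the paths in step 2 decreases their total length. So the procedure is correct. The number of edges never grows.

\para{Upper bounds.}
Symbols and profiles have descriptions of polynomial size, so the procedure stores polynomially many bits. It consults tables for the nonempty sorts, the moves and $J$, which are computable in time polynomial in $|\Sigma|$ and the input. For flat queries $\Sigma$ has polynomial size, which gives \textsc{PSpace} by Savitch's theorem. With tests, a sort consists of a predicate and one set of states per test. Then $\Sigma$ has exponential size, and searching all configurations gives \textsc{ExpTime}.

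Now fix $\rs$ and $Q$. The numbers of states, sorts, non-constant symbols, profiles and edges are bounded by constants. Only the facts vary, and a fact can be stored in logarithmic space. Each of the boundedly many rounds that compute the tables depends on $\db$ only through lookups and reachability questions on pairs of a symbol and a state. As \textsc{NL} is closed under complement, entries can be recomputed on demand, which gives \textsc{NL}.

\para{Lower bounds.}
Graph reachability gives \textsc{NL}-hardness without any rules.

For \textsc{PSpace}, we reduce from nonemptiness of the intersection of deterministic automata $A_1,\dots,A_n$ over two letters $\pr{E}_0,\pr{E}_1$ (Kozen 1977). Take the database $\{\pr{Root}(a),\pr{N}(a)\}$, the rules $\pr{N}(x)\to\exists y.\,\pr{E}_k(x,y)\wedge\pr{N}(y)$, and the query $\exists x,y.\bigwedge_i(\pr{Root}\cdot A_i)(x,y)$. A common word gives a match in every model. If there is none, the product automaton, with $a$ as its initial state, is a finite countermodel.

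Finally, unrestricted entailment of a single nested two-way RPQ is \textsc{ExpTime}-hard in DL-Lite (Bienvenu et al.\ 2014). Its positive inclusions are joinless rules, and its negative inclusions matter only for a polynomial-time consistency check. For a single atom with distinct variables, a $\chi$-match exists exactly if the query holds in $\ch$. By Lemma~\ref{lem:colour}, finite and unrestricted entailment then coincide. This completes the proof of Theorem~\ref{thm:joinless}.

\section{Adding Single-Column Joins}

\begin{theorem}\label{thm:sticky}
Finite entailment of binary navigational queries under sticky rulesets with single-column joins is decidable, and \textsc{NL}-complete in data complexity.
\end{theorem}

This follows from Theorem~\ref{thm:joinless} and the next lemma. Like the reduction of Gogacz and Marcinkowski (2017) for CQs, it exploits that terms at marked positions are never lost.

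\begin{lemma}\label{lem:sticky}
Given such a ruleset $\rs$ and a binary navigational query $Q$, one can compute a joinless ruleset $\rs'$ and a navigational query $Q'$ such that, for all databases $\db$ over the original predicates, $\db,\rs\fin Q$ if and only if $\db,\rs'\fin Q'$.
\end{lemma}

\subsection{Separating the Joins}

Let the \emph{weight} of a predicate be its number of marked positions. In every rule, the weight of the head is at least the number of sticky variables. As body atoms do not repeat variables, that number is at least the weight of each body atom.

We may delete all rules whose head has weight three or more. The predicates of such weight occur neither in $Q$ nor in the remaining rules, so any model can interpret them as full relations. Every rule now has at most two sticky variables.

Let $\rs_0$ consist of the rules without sticky variables, and let $\rs_1$ consist of the others. Then $\rs_0$ is joinless and its body atoms have weight zero, while the heads of $\rs_1$ have positive weight. In each rule $\rho\in\rs_1$ with existential variables, replace the head predicate $\pr{H}$ by a fresh copy $\pr{H}_\rho$ with the same marking, and add $\pr{H}_\rho(\bar x)\to\pr{H}(\bar x)$ to $\rs_1$. This does not affect finite entailment.

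Let $\inst$ be a finite instance over the original predicates. Let $\kk(\inst)$ be its chase with $\rs_1$, in which each body match is applied once with fresh nulls. Call these nulls \emph{new}.

\begin{observation}\label{obs:base}
For each new null $z$ there is a term $\mathit{base}(z)$ of $\inst$ that occupies a marked position in every atom containing $z$.
\end{observation}
\begin{proof}
We use induction along the chase. The rule creating $z$ has a sticky variable, mapped to some term $t$. If $t$ is a term of $\inst$, take $t$. Otherwise take $\mathit{base}(t)$, which is at a marked body position and hence at a marked head position. Every later atom containing $z$ is derived from an atom containing $z$, and inherits the base by stickiness.
\end{proof}

So a new null occurs in no unary atom, and in binary atoms only together with its base.

\begin{lemma}\label{lem:layers}
$\db,\rs\fin Q$ if and only if $\kk(\inst)\models Q$ for every finite model $\inst$ of $\db,\rs_0$ over the original predicates.
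\end{lemma}
\begin{proof}
Restricting a finite model of $\db,\rs$ to the original predicates gives such an $\inst$, and $\kk(\inst)$ maps homomorphically into that model. This proves the ``if'' direction.

For the converse, merge the new nulls of $\kk(\inst)$ that have the same base and the same binary atoms with it. The quotient is finite, and its unary and binary atoms map back into $\kk(\inst)$ by a choice of representatives. It remains to show that it is a model. It satisfies $\rs_0$, since no atom of weight zero was added.

Consider a match of a body from $\rs_1$ in the quotient. Suppose that a join variable $v$ is mapped to a merged null. By Observation~\ref{obs:base}, each of two atoms containing $v$ has a term of $\inst$ at a marked position. The variables at these positions differ from $v$. They also differ from each other, as the two atoms share only $v$. This gives three sticky variables, which is impossible. So all join variables are mapped to terms of $\inst$. The match therefore lifts to $\kk(\inst)$ atom by atom, and its head is satisfied.
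\end{proof}

\subsection{Moving the Joins into the Query}

Call a CQ \emph{acyclic} if its incidence multigraph, which joins each atom to each of its arguments, is a forest. Rule bodies are acyclic: with single-column joins, a cycle would need three join variables.

\begin{lemma}\label{lem:acyclic}
For every acyclic CQ $\varphi$ one can compute a finite union of acyclic CQs whose answers in any $\inst$ are the answers of $\varphi$ in $\kk(\inst)$ that consist of terms of $\inst$.
\end{lemma}
\begin{proof}
We use single-piece rewriting. A step takes a most general unifier of a set $S$ of query atoms with a rule head, and replaces $S$ by the body. An existential variable may be unified only with non-answer query variables that occur nowhere outside $S$, and $S$ must be connected through such variables. Answer variables may get identified. The CQs obtained by finitely many steps together yield exactly the required answers (K\"onig et al.\ 2015).

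A step preserves acyclicity. As the query is acyclic and $S$ is connected through the variables just mentioned, every other variable occurs at most once in $S$. So no two body variables are identified. Also, once $S$ is deleted, its variables lie in pairwise different components. Attaching each of these components to an acyclic body at one variable gives a forest.

Under sticky rules, every CQ has a computable finite rewriting (Cal\`i, Gottlob, and Pieris 2012). Each of its disjuncts, read as a database, has its answer tuple returned by one of our acyclic CQs. Search for one such CQ per disjunct and take their union.
\end{proof}

We drop the CQs that mention some $\pr{H}_\rho$, as they have no answers in $\inst$. Let $\rs'$ extend $\rs_0$ by all joinless rules $\pr{P}(\bar x)\wedge\pr{P}'(\bar y)\to\pr{U}(x_i,y_j)$, so that the fresh predicate $\pr{U}$ relates any two terms of $\inst$.

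With $\pr{U}$ available, an acyclic CQ with answer variables $x,y$, possibly equal, is equivalent to a path expression. Connect its components by $\pr{U}$-atoms to obtain a tree. Then follow the path from $x$ to $y$ with letters $\pr{P}_{i,j}[A_1,\dots,A_n]$, and express the side branches recursively as tests.

For a nonempty set $\tau$ of binary predicates and their inverses, let $\varphi_\tau(x)$ state that some new null $z$ satisfies $\pr{E}(x,z)$ for all $\pr{E}\in\tau$. On $\kk(\inst)$ this is a union of acyclic CQs. Each places $z$ at an existential position of some $\pr{H}_\rho$ and requires $\pr{E}(x_{\pr{E}},z)$ for all $\pr{E}\in\tau$, with distinct variables $x_{\pr{E}}$ of which one is $x$. By Observation~\ref{obs:base}, all $x_{\pr{E}}$ are mapped to $\mathit{base}(z)$.

Consider the following structure. It has the terms of $\inst$, with the unary and binary atoms that $\kk(\inst)$ has on them. Whenever $\varphi_\tau(a)$ holds, it also has an element $(a,\tau)$, attached to $a$ by the edges in $\tau$. This structure is homomorphically equivalent to the unary and binary part of $\kk(\inst)$, so the two agree on $Q$.

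By Lemma~\ref{lem:acyclic}, its atoms on terms of $\inst$ and the conditions $\varphi_\tau$ are given by path expressions over $\inst$. Let $Q'$ simulate $Q$ on this structure. Each automaton represents $(a,\tau)$ by the term $a$ and keeps $\tau$ in its state, with $\tau=\emptyset$ for $a$ itself. A disjunction chooses $\tau$ for each variable, and $\varphi_\tau$ is tested whenever a nonempty $\tau$ is chosen or entered. Then $Q'$ holds in $\inst$, extended by $\pr{U}$, exactly if $\kk(\inst)\models Q$. With Lemma~\ref{lem:layers}, this proves Lemma~\ref{lem:sticky}.

\section{Undecidability in the Finite}

We finish by showing that Theorem~\ref{thm:sticky} needs both of its restrictions.

\begin{theorem}\label{thm:undec}
Finite entailment of queries with a single atom is undecidable for a fixed database and
\begin{enumerate}
\item a fixed sticky ruleset with single-column joins, for flat queries of higher arity;
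\item a fixed sticky ruleset with two-column joins, for binary queries with tests.
\end{enumerate}
\end{theorem}

We follow the grid simulation of Ostropolski-Nalewaja and Rudolph (2024), and add finite countermodels to it. Take the database $\{\pr{Zero}(a),\pr{S}(a,b)\}$ and the rules
\begin{align*}
\pr{S}(x,x')&\to\exists x''.\ \pr{S}(x',x''),\\
\pr{S}(x,x')\wedge\pr{S}(y,y')&\to\exists z.\ \pr{G}(z,x,x',y,y')\wedge\pr{C}_1(z,x)\wedge\pr{C}_2(z,y).
\end{align*}
In each setting we define expressions $\mathit{inc}_k$, $\mathit{dec}_k$ and $\mathit{zero}_k$, for $k=1,2$, that act on the $k$-th coordinate of the grid points $z$.

\subsection{Admitting Higher Arity}

As in the cited paper, add
\begin{align*}
\pr{C}_k(z,x)\wedge\pr{S}(x,x')\wedge\pr{C}_k(z',x')\qquad&\\
{}\wedge\pr{C}_{3-k}(z,y)\wedge\pr{C}_{3-k}(z',y)&\to\pr{I}^k(z,z',x,x',y),\\
\pr{C}_k(z,x)\wedge\pr{Zero}(x)&\to\pr{Z}^k(z,x).
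\end{align*}
The joins are single-column, and marking all positions of $\pr{I}^k$ and $\pr{Z}^k$ shows stickiness. Put $\mathit{inc}_k=\pr{I}^k_{1,2}$, $\mathit{dec}_k=\pr{I}^k_{2,1}$ and $\mathit{zero}_k=\pr{Z}^k_{1,1}$.

\subsection{Admitting Two-Column Joins}

Add instead two rules with the body $\pr{G}(z,x,x',y,y')\wedge\pr{G}(z',u,u',v,v')$ and the heads
\begin{align*}
&\exists w.\ \pr{From}_1(w,z)\wedge\pr{To}(w,z')\wedge\pr{L}_1(w,x')\wedge\pr{R}_1(w,u)\wedge\pr{L}_2(w,y)\wedge\pr{R}_2(w,v),\\
&\exists w.\ \pr{From}_2(w,z)\wedge\pr{To}(w,z')\wedge\pr{L}_1(w,x)\wedge\pr{R}_1(w,u)\wedge\pr{L}_2(w,y')\wedge\pr{R}_2(w,v),
\end{align*}
as well as the rules $\pr{L}_k(w,v)\wedge\pr{R}_k(w,v)\to\pr{Eq}_k(w,v)$. Marking both positions of each $\pr{Eq}_k$ shows stickiness. Put
\[\mathit{inc}_k=\pr{From}_k^-\,[\pr{Eq}_1]\,[\pr{Eq}_2]\,\pr{To},\qquad
\mathit{dec}_k=\pr{To}^-\,[\pr{Eq}_1]\,[\pr{Eq}_2]\,\pr{From}_k,\]
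and $\mathit{zero}_k=[\pr{C}_k\cdot\pr{Zero}]$.

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
Deterministic two-counter machines simulate Turing machines (Minsky 1967). Hence no algorithm separates those that halt and accept from those that halt and reject, when started with empty counters. Given a machine, label its control graph with the expressions above to obtain a path expression $A$ that ends in the accepting state. Let $Q=\exists x,y.\,(\mathit{zero}_1\,\mathit{zero}_2\,A)(x,y)$.

In any model, fix an infinite $\pr{S}$-walk from $a$ and a grid point for each pair of its edges. All counter operations can be performed between these points. So $Q$ holds in every model if the machine accepts.

Suppose that it rejects, with both counters staying below some $B\geq1$. Take the elements $0,\dots,B$, with $a=0$ and $b=1$, and let $\pr{S}$ relate each $i$ to $\min(i+1,B)$. This satisfies the first rule. The other rules are not recursive, so applying them with fresh witnesses gives a finite model. At grid points with both coordinates below $B$, our expressions perform exactly the counter operations. Every attempt to match $Q$ starts at the point $(0,0)$ and thus follows the rejecting run. So this model is a countermodel.

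An algorithm for finite entailment would therefore separate the two sets of machines.
\end{proof}

\section{Conclusion}

We have shown that finite entailment of navigational queries with arbitrary cycles is decidable for joinless rules and, for binary queries, for sticky rules with single-column joins. These rulesets have neither tree-like models nor finite controllability for such queries. The proof replaces both by Theorem~\ref{thm:core}, which turns a statement about all finite models into the existence of finitely many derivation trees.

Several questions remain.
\begin{itemize}
\item Is finite entailment of plain C2RPQs decidable for all sticky rulesets? With two-column joins, merging terms can trigger new rule applications, so Lemma~\ref{lem:colour} does not carry over. By Theorem~\ref{thm:undec}, a positive answer must use the absence of nesting.
\item What is the combined complexity in Theorem~\ref{thm:sticky}? Our reduction makes no attempt to keep $Q'$ small.
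\item How large are the smallest countermodels? The ultrafilter argument gives no explicit bound.
\end{itemize}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Almeida, J., and Costa, A. 2018. Profinite topologies. arXiv:1804.08004.

Ash, C.~J. 1991. Inevitable graphs: a proof of the type II conjecture and some related decision procedures. \emph{Int.\ J.\ Algebra Comput.} 1(1).

Baget, J.-F.; Bienvenu, M.; Mugnier, M.-L.; and Thomazo, M. 2026. Answering path queries under linear and guarded existential rules. arXiv:2607.22636.

Baget, J.-F.; Lecl\`ere, M.; Mugnier, M.-L.; and Salvat, E. 2011. On rules with existential variables: Walking the decidability line. \emph{Artif.\ Intell.} 175(9--10).

B\'ar\'any, V.; Gottlob, G.; and Otto, M. 2014. Querying the guarded fragment. \emph{Log.\ Methods Comput.\ Sci.} 10(2).

Bienvenu, M.; Calvanese, D.; Ortiz, M.; and \v{S}imkus, M. 2014. Nested regular path queries in description logics. In \emph{KR}.

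Bouajjani, A.; Esparza, J.; and Maler, O. 1997. Reachability analysis of pushdown automata: Application to model-checking. In \emph{CONCUR}.

Cal\`i, A.; Gottlob, G.; and Pieris, A. 2012. Towards more expressive ontology languages: The query answering problem. \emph{Artif.\ Intell.} 193.

Cosmadakis, S.~S.; Kanellakis, P.~C.; and Vardi, M.~Y. 1990. Polynomial-time implication problems for unary inclusion dependencies. \emph{J.\ ACM} 37(1).

Danielski, D., and Kiero\'nski, E. 2019. Finite satisfiability of unary negation fragment with transitivity. In \emph{MFCS}.

Feller, T.; Lyon, T.~S.; Ostropolski-Nalewaja, P.; and Rudolph, S. 2023. Finite-cliquewidth sets of existential rules: Toward a general criterion for decidable yet highly expressive querying. In \emph{ICDT}.

Feller, T.; Lyon, T.~S.; Ostropolski-Nalewaja, P.; and Rudolph, S. 2025. Decidability of querying first-order theories via countermodels of finite width. \emph{Log.\ Methods Comput.\ Sci.} 21(2).

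Figueira, D.; Figueira, S.; and Pin Baque, E. 2020. Finite controllability for ontology-mediated query answering of CRPQ. In \emph{KR}.

Gogacz, T., and Marcinkowski, J. 2017. Converging to the chase -- a tool for finite controllability. \emph{J.\ Comput.\ Syst.\ Sci.} 83(1).

Guti\'errez-Basulto, V.; Gutowski, A.; Ib\'a\~nez-Garc\'ia, Y.; and Murlak, F. 2022. Finite entailment of UCRPQs over $\mathcal{ALC}$ ontologies. In \emph{KR}. arXiv:2204.14261.

Hindman, N., and Strauss, D. 2012. \emph{Algebra in the Stone--\v{C}ech Compactification}. 2nd edition. De Gruyter.

K\"onig, M.; Lecl\`ere, M.; Mugnier, M.-L.; and Thomazo, M. 2015. Sound, complete and minimal UCQ-rewriting for existential rules. \emph{Semantic Web} 6(5).

Kozen, D. 1977. Lower bounds for natural proof systems. In \emph{FOCS}.

Minsky, M.~L. 1967. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall.

Ostropolski-Nalewaja, P., and Rudolph, S. 2024. The sticky path to expressive querying: Decidability of navigational queries under existential rules. In \emph{KR}, 574--584.

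Rosati, R. 2011. On the finite controllability of conjunctive query answering in databases under open-world assumption. \emph{J.\ Comput.\ Syst.\ Sci.} 77(3).

Rudolph, S. 2016. Undecidability results for database-inspired reasoning problems in very expressive description logics. In \emph{KR}.

\endgroup
\end{document}
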